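# A Short Proof of the Lyapunov Characterization for ISS of Impulsive Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmed, Bachmann, and Trenn characterized input-to-state stability (ISS) of impulsive switched systems by decreasing and by non-decreasing ISS-Lyapunov functions. We give a short, self-contained proof of this characterization. The flow and jump maps are assumed to be Lipschitz in the state on bounded sets, and ISS is understood uniformly in the initial time. Sufficiency follows from a bound on the length of an excursion of the state above the input level. Necessity follows from one explicit supremum over inputs, without an auxiliary feedback system or an earlier converse theorem. To infer ISS from a non-decreasing function, we require uniformly bounded reachability sets and a small response of the zero state to small inputs. Both conditions are necessary for ISS, and examples show that neither can be omitted.

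**Index Terms:** ISS, impulsive switched systems, converse Lyapunov theorem, dwell time, leave time.

## I. Introduction

An impulsive switched system follows one of several flows at a time, and its state jumps when the flow changes. Input-to-state stability (ISS) [4] requires that the effect of the initial state fades and that the effect of an input is bounded in terms of its size. When some flows or jumps are destabilizing, ISS depends on the timing of the switches. Dwell time conditions express this dependence, for linear Lyapunov rates in [5] and for nonlinear rates in [6]–[8].

Ahmed, Bachmann, and Trenn [1] allow stable and unstable flows in the same system, with infinitely many modes and nonlinear rates. They impose a mode-dependent average dwell time (MDADT) on the stable modes and a mode-dependent average leave time (MDALT) on the unstable ones. Their main result is that ISS is equivalent to the existence of a decreasing ISS-Lyapunov function, and also to the existence of a non-decreasing one.

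Their sufficiency proof inverts integrals of the rates, builds a decay bound by cases, corrects it for short times, and then follows the state through three nested sets. Their necessity part is quoted from [2]. The proof of that result, as presented in [3], passes to a feedback system in the manner of [9], establishes its uniform asymptotic stability and regularity, applies a converse theorem from [10], and transfers the result back. It assumes Lipschitz continuity in the input.

We prove both directions directly. The only outside facts we need are Gronwall's inequality and the monotonicity test for Dini derivatives. Fig. 1 shows the implications. They hold under the Lipschitz condition (A1) on the state, with (A2) and (A3) denoting the two finite-horizon conditions named in the abstract.

$$
\text{ISS}\ \overset{\text{Thm. 10}}{\Longrightarrow}\ \exists\text{ decreasing function}\ \overset{\text{Cor. 9}}{\Longrightarrow}\ \begin{matrix}\exists\text{ non-decreasing function,}\\ \text{(A2) and (A3) hold}\end{matrix}\ \overset{\text{Thm. 7}}{\Longrightarrow}\ \text{ISS}
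$$

*Fig. 1. The cycle of implications.*

Our argument relates to earlier work as follows.

- **Sufficiency.** We keep the integrated rates and the telescoping sum of [6] and [1], but we never invert the integrals. We use the sum only to bound the length of an excursion. Length counts both time and jumps, as in [7], where the restart at the last time below the input level also appears. Combining attractivity with finite-horizon bounds is standard; see [10].
- **Necessity.** A supremum along trajectories with a bounded increasing weight is classical [11]. Other alternatives to the feedback method are due to Grüne [12] and to Bachmann and Mironchenko [13]. The latter obtain a Lipschitz function for infinite-dimensional systems using Sontag's $\mathcal{KL}$-lemma. Our device is a truncated payoff that is not reduced when a small input is placed in front of a given one. One inequality then yields the flow condition and both jump conditions. We obtain a function that is continuous between switching instants, as [1] requires, and we need no regularity in the input.
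- **Hypotheses.** We make explicit three points that the proofs in [1] use tacitly. ISS is uniform in the initial time, so is the reachability bound, and the zero state responds weakly to weak inputs. Without any one of them the characterization is false. We do not treat the closed formula in [1, Section V] or the applications in [1, Section VI].

Section II fixes the setting. Section III proves sufficiency, and Section IV proves necessity and the equivalence. Section V gives the counterexamples, and Section VI concludes. The Appendix contains two elementary lemmas.

## II. Preliminaries and Problem Formulation

The class $\mathcal P$ consists of the continuous functions $[0,\infty)\to[0,\infty)$ that vanish exactly at $0$. Its strictly increasing members form $\mathcal K$, and the unbounded members of $\mathcal K$ form $\mathcal K_\infty$. A continuous function $\beta$ is in $\mathcal{KL}$ if $\beta(\cdot,\theta)\in\mathcal K$ for all $\theta\ge0$ and $\beta(r,\cdot)$ decreases strictly to $0$ for all $r>0$. We write $D^+$ for the upper right Dini derivative. A continuous function with $D^+\le c$ on an open interval has all its difference quotients at most $c$ there.

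Let $X\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ contain the origin, and let $\mathcal M$ be any set of modes. Fix times $t_0<t_1<\cdots$ with $t_i\to\infty$ and a switching signal $\sigma$ with $\sigma=p_i\in\mathcal M$ on $[t_i,t_{i+1})$. Put $I=[t_0,\infty)$ and $S=\{t_1,t_2,\dots\}$. The system is

$$
\Sigma:\quad\begin{cases}\dot x(t)=f_{\sigma(t)}(t,x(t),u(t)), & t\in I\setminus S,\\ x(t_i)=g_{p_{i-1}}(t_i^-,x(t_i^-),u(t_i^-)), & t_i\in S.\end{cases}
$$

Inputs are bounded measurable functions $u:I\to U$ with a left limit in $U$ at each $t_i$, and $\|u\|=\sup_t|u(t)|$. We abbreviate $g^i(\xi,u):=g_{p_{i-1}}(t_i^-,\xi,u(t_i^-))$.

As in [1], solutions are unique and global. They are right-continuous, have left limits, and are absolutely continuous between switching instants. We write $x(t;s,\xi,u)$ for the solution with $x(s)=\xi$, where $s\in I$; it does not jump at $s$. Throughout, we assume the following.

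**(A1)** For all $R,D\ge0$ there is $L=L(R,D)\ge1$ such that $f_p(t,\cdot,\mu)$ and $g_p(t,\cdot,\mu)$ are $L$-Lipschitz on $\{\xi\in X:|\xi|\le R\}$ for all $p$, all $t$, and all $|\mu|\le D$.

**Definition 1.** The system $\Sigma$ is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for all $t\ge s\ge t_0$, all $\xi\in X$, and all inputs $u$,

$$
|x(t;s,\xi,u)|\le\beta(|\xi|,t-s)+\gamma(\|u\|).\tag{1}
$$

Define the *length* of $[s,t]$ as $\ell(s,t):=t-s+\#(S\cap(s,t])$, and set

$$
K(C,D,T):=\sup\{|x(t;s,\xi,u)| : t\ge s\ge t_0,\ \ell(s,t)\le T,\ |\xi|\le C,\ \|u\|\le D\}.
$$

The next two conditions are assumed only where stated.

**(A2)** $K(C,D,T)<\infty$ for all $C,D,T\ge0$.

**(A3)** $K(0,D,T)\to0$ as $D\to0$, for every $T\ge0$.

**Remark 2.** ISS implies both conditions, since it gives $K(C,D,T)\le\beta(C,0)+\gamma(D)$. Condition (A2) follows from the robust forward completeness assumed in [1], with a constant independent of the initial time.

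Given (A2), condition (A3) holds whenever $|f_p(t,0,\mu)|+|g_p(t,0,\mu)|\le\kappa(|\mu|)$ for some $\kappa\in\mathcal K$. Indeed, let $D\le1$ and $L=L(K(0,1,T),1)$. The quantity $|x|+\kappa(D)$ grows at exponential rate at most $L$ during flows and by a factor at most $2L$ at jumps. Hence $K(0,D,T)\le e^{2LT}\kappa(D)$.

Let $N_p(s,t)$ count the $t_i\in(s,t]$ with $p_i=p$, and let $T_p(s,t)$ be the time spent in mode $p$ during $[s,t)$.

**Definition 3.** Let $\mathcal M=\mathcal S\,\dot\cup\,\mathcal U$ and $\tau_p\ge\tau>0$ for all $p$. The signal $\sigma$ satisfies the *MDADT* and *MDALT conditions* if there are $T_{\mathcal S},T_{\mathcal U}\ge0$ such that, for all $s\le t$ in $I$,

$$
\sum_{p\in\mathcal S}\big(\tau_pN_p(s,t)-T_p(s,t)\big)\le T_{\mathcal S},\tag{2}
$$

$$
\sum_{p\in\mathcal U}\big(T_p(s,t)-\tau_pN_p(s,t)\big)\le T_{\mathcal U}.\tag{3}
$$

## III. Sufficient Condition for ISS

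We recall the Lyapunov functions of [1], in implication form.

**Definition 4.** Let $V:I\times X\to[0,\infty)$ be continuous on each $[t_i,t_{i+1})\times X$, with a continuous extension to $t=t_{i+1}$ denoted by $V(t_{i+1}^-,\cdot)$. Along a solution, write $v(t)=V(t,x(t))$. We call $V$ a *candidate ISS-Lyapunov function* if there are

- $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$ and $\alpha_3\in\mathcal K$,
- $\underline\varphi,\overline\varphi,\psi_p\in\mathcal P$, and $\varphi_p\in\mathcal P\cup-\mathcal P$ with $\underline\varphi\le|\varphi_p|\le\overline\varphi$,

such that $\alpha_1(|\xi|)\le V(t,\xi)\le\alpha_2(|\xi|)$ and, for all inputs, solutions, and states,

$$
D^+v(t)\le\varphi_{\sigma(t)}(v(t))\quad\text{if } t\notin S \text{ and } v(t)\ge\chi(\|u\|),\tag{4}
$$

$$
v(t_i)\le\psi_{p_{i-1}}(v(t_i^-))\quad\text{if } v(t_i^-)\ge\chi(\|u\|),\tag{5}
$$

$$
V(t_i,g^i(\xi,u))\le\alpha_3(\|u\|)\quad\text{if } V(t_i^-,\xi)<\chi(\|u\|).\tag{6}
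$$

Let $\mathcal S=\{p:\varphi_p\in-\mathcal P\}$ be the stable modes and $\mathcal U=\mathcal M\setminus\mathcal S$ the unstable ones. For $a>0$, put $\Phi_p(a):=\int_1^a dz/|\varphi_p(z)|$.

**Definition 5.** A candidate $V$ is a *decreasing ISS-Lyapunov function* if $\mathcal U=\emptyset$ and $\psi_p\le\mathrm{id}$ for all $p$. It is a *non-decreasing ISS-Lyapunov function* if it is decreasing, or if (2) and (3) hold and there is $\delta>0$ such that, for all $a>0$ and $i\ge1$,

$$
\Phi_{p_i}(\psi_{p_{i-1}}(a))-\Phi_{p_{i-1}}(a)\le\begin{cases}(1-\delta)\tau_{p_{i-1}}, & p_{i-1}\in\mathcal S,\\ -(1+\delta)\tau_{p_{i-1}}, & p_{i-1}\in\mathcal U.\end{cases}\tag{7}
$$

Thus "non-decreasing" means "not necessarily decreasing". The decreasing functions are included as in [1, Corollary 12 and Remark 14], where they are treated as the case $\tau_p=0$.

Put $\rho:=\max\{\mathrm{id},\alpha_1^{-1}\circ\chi\}$. Given a solution $x$ with input $u$, call a time $r$ *low* if $|x(r)|\le\rho(\|u\|)$. Call $[s,t]$ an *excursion* if it contains no low time.

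On an excursion, $\|u\|<|x(s)|$ and $v>\chi(\|u\|)$. Hence (4) applies, and (5) applies at every $t_i\in(s,t]$. Moreover $v(t_i^-)>0$ at these instants, because $v(t_i)>0$ and $\psi_p(0)=0$.

**Lemma 6.** Let $V$ be a non-decreasing ISS-Lyapunov function. For all $R,\varepsilon>0$ there is $T(R,\varepsilon)<\infty$ such that every excursion $[s,t]$ with $|x(s)|\le R$ and $|x(t)|\ge\varepsilon$ satisfies $t-s\le T(R,\varepsilon)$. If (2), (3), and (7) hold, then also $\ell(s,t)\le T(R,\varepsilon)$.

*Proof.* Put

$$
M:=\int_{\min\{1,\alpha_1(\varepsilon)\}}^{\max\{1,\alpha_2(R)\}}\frac{dz}{\underline\varphi(z)}<\infty .
$$

If $V$ is decreasing, then $\int_1^{v}dz/\underline\varphi(z)$ falls at rate at least $1$ during flows and does not rise at jumps. Hence $t-s\le M$.

Now let (2), (3), and (7) hold. Reducing $\delta$ preserves (7), so we assume $\delta\le1$. Let $F_{\mathcal S},F_{\mathcal U}$ be the times spent in stable and unstable modes during $[s,t)$. Let $E_{\mathcal S},E_{\mathcal U}$ be the sums of $\tau_{p_{i-1}}$ over those $t_i\in(s,t]$ with $p_{i-1}$ stable and unstable, respectively. We claim that

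$$
A:=E_{\mathcal S}-F_{\mathcal S}\le c,\qquad B:=F_{\mathcal U}-E_{\mathcal U}\le c,\qquad\text{where } c:=2T_{\mathcal S}+2T_{\mathcal U}+\tau_{p_0}.
$$

The claim is (2) and (3) with the modes left in place of the modes entered. If $S\cap(s,t]=\emptyset$, then $A\le0$ and $B\le T_{\mathcal U}$. Otherwise, let $t_k$ be the last switching instant in $(s,t]$. The modes left in $(s,t]$ are $\sigma(s)$ and those entered in $(s,t_k)$. Applying (3) on $(s,r]$ with $r\uparrow t_k$, and on $(t_k,t]$, gives $B\le2T_{\mathcal U}$. Applying (2) on $(s,r]$ gives $A\le T_{\mathcal S}$, plus $\tau_{\sigma(s)}$ if $\sigma(s)$ is stable. Finally, a stable mode $p_j$ with $j\ge1$ has $\tau_{p_j}\le T_{\mathcal S}$, by (2) on $(r,t_j]$ with $r\uparrow t_j$. This proves the claim.

Let $w(r):=\Phi_{\sigma(r)}(v(r))$. Since $\Phi_p(1)=0$ and $|\varphi_p|\ge\underline\varphi$ for every $p$, we have $w(t)-w(s)\ge-M$. By (4), $D^+w\le-1$ in stable modes and $D^+w\le1$ in unstable modes. By (5), each jump of $w$ is at most the right-hand side of (7). Summing these contributions yields

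$$
\begin{aligned}
-M\le w(t)-w(s)&\le A+B-\delta(E_{\mathcal S}+E_{\mathcal U})\\
&=(1-\delta)A+(1+\delta)B-\delta(t-s).
\end{aligned}
$$

The first line bounds the number of jumps by $(M+2c)/(\delta\tau)$. The second bounds $t-s$ by $(M+2c)/\delta$. ∎

**Theorem 7.** Assume (A1)–(A3). If $\Sigma$ has a non-decreasing ISS-Lyapunov function, then $\Sigma$ is ISS.

*Proof.* By Lemma 15(b), $K(r,r,T)\to0$ as $r\to0$ for every $T$.

**Step 1: Excursions.** Let $b(r,\theta)$ be the supremum of $|x(t)|$ over all excursions $[s,t]$ of all solutions with $|x(s)|\le r$ and $t-s\ge\theta$, where $\sup\emptyset=0$. The function $b$ is monotone in each argument. By Lemma 6, $b(r,\theta)\le\varepsilon$ for $\theta>T(r,\varepsilon)$.

If $V$ is decreasing, then $b(r,0)\le\alpha_1^{-1}(\alpha_2(r))$. Otherwise, Lemma 6 and $\|u\|<|x(s)|$ give

$$
b(r,0)\le\max\{\varepsilon,\ K(r,r,T(R,\varepsilon))\}\qquad\text{for all } r\le R,\ \varepsilon>0.
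$$

In both cases, $b$ is finite and tends to $0$ as $r\to0$ and as $\theta\to\infty$. Averaging therefore gives a $\mathcal{KL}$ majorant of $b$:

$$
\beta(r,\theta):=re^{-\theta}+\int_1^2\!\!\int_0^1 b\big(\lambda r,\max\{\theta-\mu,0\}\big)\,d\mu\,d\lambda .
$$

**Step 2: Arbitrary intervals.** Let $x=x(\cdot\,;s,\xi,u)$, $t\ge s$, and $d:=\rho(\|u\|)$. If $[s,t]$ is an excursion, then $|x(t)|\le\beta(|\xi|,t-s)$. If $t$ is low, then $|x(t)|\le d$.

In the remaining case, let $r$ be the supremum of the low times in $[s,t]$. Choose a low time $r_1\in[s,r]$ and a time $r_2\in[r,t]$ such that $[r_2,t]$ is an excursion, both so close to $r$ that $\ell(r_1,r_2)\le2$. (If $r=t$, take $r_2=t$.) Then $|x(r_2)|\le K(d,d,2)$, and Step 1 applies on $[r_2,t]$. Thus, in every case,

$$
|x(t)|\le\beta(|\xi|,t-s)+d+\beta(K(d,d,2),0).
$$

The last two terms are monotone in $\|u\|$ and tend to $0$ with $\|u\|$. The same averaging bounds them by $\gamma(\|u\|)$ for some $\gamma\in\mathcal K_\infty$. ∎

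**Remark 8.** Suppose that (4) and (5) are known only along solutions starting at $t_0$. Restricting $b$ to excursions of those solutions, the same proof gives (1) for $s=t_0$. This is the form in which [1, Theorem 9] is stated.

## IV. Sufficient and Necessary Condition for ISS

For decreasing functions, the two finite-horizon conditions are automatic.

**Corollary 9.** Assume (A1). If $\Sigma$ has a decreasing ISS-Lyapunov function, then (A2) and (A3) hold and $\Sigma$ is ISS.

*Proof.* By (4), no flow increases $v$ while $v\ge\chi(\|u\|)$. By (5) and (6), $v(t_i)\le\max\{v(t_i^-),\alpha_3(\|u\|)\}$. Hence

$$
v(t)\le\max\{v(s),\chi(\|u\|),\alpha_3(\|u\|)\}\qquad\text{for } t\ge s.\tag{8}
$$

This gives $K(C,D,T)\le\alpha_1^{-1}(\max\{\alpha_2(C),\chi(D),\alpha_3(D)\})$, and Theorem 7 applies. ∎

We now turn to the converse.

**Theorem 10.** Assume (A1), and let $\Sigma$ satisfy the ISS estimate (1). Define

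$$
H(y,u):=\min\{|y|,\ 2|y|-4\gamma(\|u\|)\},
$$

$$
W(s,\xi):=\sup_{t\ge s,\ u}\ (2-e^{s-t})\,H\big(x(t;s,\xi,u),u\big).\tag{9}
$$

Then $W$ is a decreasing ISS-Lyapunov function.

The payoff $H$ is designed to do two things. It is negative for large inputs, which keeps the supremum finite. It equals $|y|$ when $4\gamma(\|u\|)\le|y|$, so small inputs cost nothing.

*Proof.* Adding $re^{-\theta}$ to $\beta(r,\theta)$, we may assume $\beta(r,0)\ge r$. For $w>0$, the equation $\beta(w,\Theta(w))=w/8$ then has a unique solution $\Theta(w)>0$. It is continuous in $w$, because $\beta$ is continuous and strictly decreasing in its second argument. Hence

$$
\varphi(w):=\tfrac{w}{4}e^{-\Theta(w)},\qquad\varphi(0):=0,
$$

defines a function in $\mathcal P$.

**Step 1: Bounds.** By (1),

$$
H(x(t;s,\xi,u),u)\le2\beta(|\xi|,t-s)-2\gamma(\|u\|).\tag{10}
$$

The weight in (9) lies in $[1,2)$, and the pair $(t,u)=(s,0)$ contributes $|\xi|$. Therefore

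$$
|\xi|\le W(s,\xi)\le4\beta(|\xi|,0).
$$

**Step 2: Decrease.** Let $x$ be a solution with input $u$. For $s\le s'$, put $w=W(s,x(s))$ and $w'=W(s',x(s'))$. We show that

$$
w'\ge16\gamma(\|u\|)\quad\Longrightarrow\quad w'+(1-e^{s-s'})\varphi(w')\le w.\tag{11}
$$

This is trivial if $w'=0$. Otherwise, the supremum defining $w'$ may be restricted to the pairs $(t,\tilde u)$ that contribute at least $w'/2$. Fix such a pair, and put $y=x(t;s',x(s'),\tilde u)$ and $h=H(y,\tilde u)$. Then $|y|\ge h\ge w'/4$.

By (10) and $|x(s')|\le w'$, we have $\beta(w',t-s')\ge w'/8$. Hence $t-s'\le\Theta(w')$, and so $e^{s'-t}h\ge\varphi(w')$.

Let $\hat u$ equal $u$ before $s'$ and $\tilde u$ from $s'$ on. It steers $x(s)$ at time $s$ to $y$ at time $t$, and $\|\hat u\|\le\max\{\|u\|,\|\tilde u\|\}$. Since $|y|\ge w'/4\ge4\gamma(\|u\|)$, we have $H(y,u)=|y|\ge h$. Thus $H(y,\hat u)\ge\min\{H(y,u),h\}=h$, and

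$$
\begin{aligned}
w\ge(2-e^{s-t})h&=(2-e^{s'-t})h+(1-e^{s-s'})e^{s'-t}h\\
&\ge(2-e^{s'-t})h+(1-e^{s-s'})\varphi(w').
\end{aligned}
$$

Taking the supremum over the pairs proves (11).

**Step 3: Continuity.** Fix $i$ and $R>0$, and let $Q=[t_i,t_{i+1})\times\{\xi\in X:|\xi|\le R\}$. We show that $W$ is uniformly continuous on $Q$. This also provides the extension $W(t_{i+1}^-,\cdot)$.

By (10), terms of (9) with $\|u\|>D:=\gamma^{-1}(\beta(R,0))$ are negative. Terms with $t>t_{i+1}+\theta$ are at most $4\beta(R,\theta)$. Let $W_\theta$ be the supremum over $\|u\|\le D$ and $t\le t_{i+1}+\theta$. Then $W_\theta\to W$ uniformly on $Q$ as $\theta\to\infty$, so it suffices to treat $W_\theta$. All solutions involved are bounded by $2\beta(R,0)$.

Take $(s,\xi),(s',\xi')\in Q$ with $s\le s'$. Match the term $(t,u)$ of $W_\theta(s,\xi)$ with the term $(t',u)$ of $W_\theta(s',\xi')$, where $t'=\max\{t,s'\}$. Every term of either supremum is matched. The matched weights differ by at most $s'-s$. Lemmas 15(a) and 16 give

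$$
|x(t;s,\xi,u)-x(t';s',\xi',u)|\le e^{L\ell(t_i,\,t_{i+1}+\theta)}\big(|\xi-\xi'|+\omega(s'-s)\big),
$$

where $L=L(2\beta(R,0),D)$ and $\omega(0^+)=0$. On these terms, $H$ is bounded and $2$-Lipschitz in $y$. Hence $W_\theta$ is uniformly continuous on $Q$.

**Step 4: Conditions (4)–(6).** Set $\chi=\alpha_3=32\gamma$, $\varphi_p=-\varphi$, $\underline\varphi=\overline\varphi=\varphi$, and $\psi_p=\mathrm{id}$.

If $s\notin S$ and $w\ge\chi(\|u\|)$, then $w'\ge16\gamma(\|u\|)$ for all $s'$ slightly larger than $s$. This is trivial for $u=0$ and follows from continuity otherwise. Dividing (11) by $s'-s$ and letting $s'\downarrow s$ gives (4).

Next, (11) implies $w'\le\max\{w,16\gamma(\|u\|)\}$ in all cases. Apply this to $x(\cdot\,;s,\xi,u)$ with $s'=t_i$, and let $s\uparrow t_i$. By Lemma 16, $x(t_i^-;s,\xi,u)\to\xi$. Continuity of $g^i(\cdot,u)$ and Step 3 then yield

$$
W(t_i,g^i(\xi,u))\le\max\{W(t_i^-,\xi),\ 16\gamma(\|u\|)\}.
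$$

This contains both (5) and (6). ∎

Theorem 10, Corollary 9, and Theorem 7 close the cycle in Fig. 1 and prove the characterization.

**Theorem 11.** Under (A1), the following are equivalent:

1. $\Sigma$ is ISS in the sense of Definition 1.
2. $\Sigma$ has a decreasing ISS-Lyapunov function.
3. $\Sigma$ has a non-decreasing ISS-Lyapunov function and satisfies (A2) and (A3).

In particular, for systems satisfying (A1)–(A3), ISS is equivalent to the existence of either type of function.

## V. Role of the Assumptions

The following examples justify the three points made explicit in the Introduction. In each of them, $X=U=\mathbb R$, $t_i=i$, and (A1) holds. In the first two, every jump resets the state to $0$, and we take $\tau_p=\delta=T_{\mathcal S}=T_{\mathcal U}=1$.

**Example 12 (condition (A3) cannot be omitted).** Let mode $0$, with $\dot x=1$, be active on $[0,1)$. Afterwards, let two modes with $\dot x=-x$ alternate. Then (A2) holds.

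Take $V=x^2$, $\varphi_0(z)=2\sqrt z$, $\varphi_p(z)=-2z$ for $p\ne0$, and $\psi_p(a)=e^{-6}\min\{a,1\}$. We have $\Phi_0(a)=\sqrt a-1\ge-1$ and $\Phi_p(a)=\frac12\ln a$ for $p\neq0$, so (7) holds. Thus $V$ is a non-decreasing ISS-Lyapunov function.

However, $x(t;0,0,0)=t$ on $[0,1)$, so $\Sigma$ is not ISS. Hence [1, Theorem 9], read literally, needs an additional hypothesis. By Remark 2, condition (A3) excludes no ISS system.

**Example 13 (the bound in (A2) must be uniform in the initial time).** Let two identical modes alternate, with

$$
\dot x=\min\{x^2,t\}+\max\{|u|-|x|,0\}.
$$

Reachability sets are bounded for each fixed initial time. Condition (A3) holds because $0\le\dot x\le x^2+\|u\|$.

Take $V=|x|$, $\chi=\mathrm{id}$, $\varphi_p(z)=z^2$, and $\psi_p(a)=a/(1+2a)$. Then $\Phi_p(a)=1-1/a$, and (7) holds with equality. So $V$ is a non-decreasing ISS-Lyapunov function.

For $u\equiv20$ and $i\ge1$, the state rises from $x(i)=0$ to at least $4$ by time $i+\frac14$. Comparison with $\dot x=x^2$ then gives $x(i+\frac12)\ge\sqrt i$. The solution is unbounded, so $\Sigma$ is not ISS.

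**Example 14 (the converse needs all initial times).** Let $\dot x=a(t)x$ with identity jumps, where $a=1$ on the intervals $[4^k,4^k+k]$, $k\ge1$, and $a=-1$ elsewhere. Since $\int_0^ta=-t+O(\ln^2t)$, estimate (1) holds for $s=t_0=0$. But for every $k$, some solution starting at $t_0$ passes through $1$ at time $4^k$ and then reaches $e^k$. By (8), no decreasing ISS-Lyapunov function exists.

## VI. Conclusion

For impulsive switched systems that are Lipschitz in the state on bounded sets, we proved the Lyapunov characterization of [1] with ISS uniform in the initial time. Sufficiency reduces to a bound on the length of excursions, and necessity reduces to inequality (11) for the explicit function (9). The finite-horizon conditions (A2) and (A3) must be assumed only to pass from a non-decreasing function to ISS, and both are necessary.

## Appendix

### A. Technical Lemmas

**Lemma 15.** Assume (A1).

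(a) Let $x,y$ be solutions with the same input $u$, where $\|u\|\le D$, and let both be bounded by $R$ on $[s,t]$. Then, with $L=L(R,D)$,

$$
|x(t)-y(t)|\le e^{L\ell(s,t)}|x(s)-y(s)|.
$$

(b) If (A2) and (A3) hold, then $K(r,r,T)\to0$ as $r\to0$ for every $T$.

*Proof.* By Gronwall's inequality, a flow of duration $\Delta$ multiplies the distance by at most $e^{L\Delta}$. A jump multiplies it by at most $L\le e^L$. This proves (a).

For (b), let $r\le1$ and $L=L(K(1,1,T),1)$. Comparing a solution with the one that starts at $0$ under the same input gives $K(r,r,T)\le K(0,r,T)+e^{LT}r$. ∎

The last lemma is immediate when the flow maps are bounded on bounded sets. We prove it in general so that Theorem 10 needs no such assumption.

**Lemma 16.** Assume (A1), let $\Sigma$ be ISS, and fix $i$, $R$, and $D$. There is a monotone function $\omega$ with $\omega(0^+)=0$ such that

$$
|x(t;s,\xi,u)-\xi|\le\omega(t-s)
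$$

whenever $t_i\le s\le t<t_{i+1}$, $|\xi|\le R$, and $\|u\|\le D$.

*Proof.* All these solutions are bounded by $R'=\beta(R,0)+\gamma(D)$. Let $L=L(R',D)$.

Suppose the claim fails. Then there are such solutions $x_k$, with inputs $u_k$, whose increments $z_k$ over intervals $J_k\subset[t_i,t_{i+1})$ satisfy $|z_k|\ge\varepsilon>0$ while $|J_k|\to0$. Along a subsequence, the $J_k$ shrink to a point $\bar t$. By continuity of $x_k$, we can shorten each $J_k$ to a closed interval that misses $\bar t$ and still has $|z_k|\ge\varepsilon/3$. Along a further subsequence, the $J_k$ are disjoint and $z_k\to z\ne0$.

Let $u$ equal $u_k$ on $J_k$ for $k\le N$, and $0$ elsewhere. Put $y=x(\cdot\,;t_i,0,u)$. By (1), $|y|\le\gamma(D)$, and the zero function is a solution for the zero input. By (A1), almost everywhere, $\dot y$ differs by at most $2LR'$ from $\dot x_k$ on $J_k$ for $k\le N$, and from $0$ on the rest of $[t_i,t_{i+1})$. Integrating gives

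$$
|z_1+\dots+z_N|\le\gamma(D)+2LR'(t_{i+1}-t_i)\qquad\text{for all } N.
$$

This contradicts $z_k\to z\ne0$. ∎
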